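# Nonreciprocal Dense Kuramoto Networks: Stable Incoherent Cycles and the Directed Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dense a directed network of identical Kuramoto oscillators must be to force synchronization from almost every initial state. For undirected graphs, a minimum-degree fraction above $3/4$ suffices. We prove that for directed graphs no fraction below one suffices. For every $\delta>0$ there are digraphs with all in-degrees and out-degrees at least $(1-\delta)n$ that have an exponentially attracting periodic motion, modulo rotation, with order parameter identically zero. The same holds for complete networks with all weights in $[1-\delta,1]$. Skew directed barriers lead the population through a long cycle of two-cluster states. A finite correction of the weights, which does not affect the cycle itself, then makes the transverse return map contracting. We also show that at sufficiently high density every nonsynchronous phase-locked state is unstable, so no construction based on twisted states can reach this threshold.

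## 1 Introduction

A network of identical, attractively coupled phase oscillators is *globally synchronizing* if almost every initial state converges to a common phase. Every sufficiently dense undirected graph has this property [2–5]. Those proofs use a potential function to reduce the question to equilibria. One-way links remove the potential.

We ask whether any density condition survives. There is a strong reason to expect one. At every state with zero order parameter, all-to-all coupling expands some direction at rate at least $1/2$, whereas deleting a fraction $\delta$ of each node's links changes the linearization by only $O(\delta)$. Proposition B.1 confirms this expectation for phase-locked states.

The expectation fails for periodic motions. At a state made of two equal antipodal clusters, the only strongly expanding direction is the sign pattern of the partition. If the population visits many mutually orthogonal partitions in turn, each pattern expands during one visit and can contract weakly during all the others.

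The proof has three parts. Directed barriers produce an autonomous cycle through such partitions. A finite correction cancels the leakage from one expanding pattern into its successors. Block replication turns the weighted network into an unweighted digraph.

## 2 Related Work

**Dense undirected networks.** Taylor [2] proved that a degree threshold below one exists. The bound was improved in [3, 4], and Kassabov, Strogatz and Townsend [5] obtained $3/4$. Twisted states and related equilibria give counterexamples at degree fractions slightly above $0.68$ [6–8]. The undirected threshold appears in the problem list [9]. To our knowledge, it was not known whether its directed counterpart is below one.

**Directed consensus on spheres.** Convergence from an open hemisphere does not require reciprocity [10, 11]. The closest negative result is due to Sidorenko and Thunberg [12]. They construct attracting rotations for a discrete-time consensus algorithm on the two-sphere, including examples with strictly positive weights, and ask which further conditions on directed weights guarantee almost-global consensus. We show that, for the continuous-time model on the circle, no bound on the relative spread of the weights that is independent of $n$ is such a condition.

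**Barriers and cluster cycles.** Our starting point is the work of Alpay and Alpay [1] on nonreciprocal attention. There the barriers $1-u_i^\top(I+\varepsilon A)u_j$, with $A$ skew, select the next event in a metastable configuration, and collided blocks obey an exact quotient dynamics. We use the same barriers as growth rates that select the next *partition*, and we use block quotients twice. No theorem of [1] is assumed.

Heteroclinic switching between cluster states goes back to [13], robust cycles in invariant subspaces to [14], and the storage of sign patterns in weights to [15]. The principle that small perturbations can create sinks in the absence of a dominated splitting comes from [16]. That theory permits arbitrary smooth perturbations, while we may change only constant weights.

## 3 Directed Interaction Model and Threshold Formulation

For weights $a_{ij}\ge0$, consider
$$
\dot\theta_i=\frac1n\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i).\tag{1}
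$$
A digraph corresponds to $a_{ij}\in\{0,1\}$. Diagonal entries do not affect the flow. A *stable incoherent cycle* is a periodic orbit of (1) modulo common rotation on which $\sum_je^{i\theta_j}=0$ and whose nontrivial Floquet multipliers lie in the open unit disc. It attracts an open set, so it excludes global synchronization.

Let $\mu_c^{\to}$ be the infimum of the $\mu\le1$ such that every digraph with all in-degrees and out-degrees at least $\mu(n-1)$ is globally synchronizing.

**Theorem 3.1 (Directed connectivity threshold).** *Let $0<\delta<1$.*

1. *Some network with equal row sums and all weights in $[1-\delta,1]$ has a stable incoherent cycle.*
2. *For infinitely many $n$, some simple digraph on $n$ vertices with all in-degrees and out-degrees at least $(1-\delta)n$ has a stable incoherent cycle.*

*Consequently*
$$\boxed{\mu_c^{\to}=1.}$$

Part 1 is proved in Section 5 and part 2 in Section 6.

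### 3.1 A family of nearly uniform weights

Fix a large integer $q$ and put $k=3q$. The set of *roles* is $\mathcal R=\mathbb Z_k\cup\{*\}$. Roles in $\mathbb Z_k$ are *drivers*, and $*$ is the *carrier*. The nodes are the pairs
$$(\rho,\omega)\in\mathcal R\times\{\pm1\}^{\mathbb Z_k}.$$
We write $\mathbb E$ for the uniform average over sign vectors and $\chi_S(\omega)=\prod_{t\in S}\omega_t$. Functions, inequalities and the product $\circ$ of vectors are entrywise. Time is denoted by $\tau$.

Let $v_t=(\cos\frac{2\pi t}k,\sin\frac{2\pi t}k)^\top$, let $J$ be rotation by $\pi/2$, and define
$$M=I+\varepsilon J,\qquad g_{st}=1-v_s^\top Mv_t .$$
At $\varepsilon=\tan(\pi/k)$,
$$g_{t+j,t}=\frac{2\sin(\pi j/k)\sin(\pi(j-1)/k)}{\cos(\pi/k)},$$
which vanishes for $j=1$ and is positive for $2\le j<k$. Fix a slightly larger $\varepsilon<1$ such that, for some $g>0$,
$$
g_{t+1,t}=-g,\qquad g_{st}>g\quad(s\notin\{t,t+1\}).\tag{2}
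$$

For $0<h\le k^{-2}$, define vectors in $\mathbb R^{\mathcal R}$ by their values on drivers,
$$
\kappa(\rho)=1,\quad \bar\nu(\rho)=\frac1k,\quad
\nu_t(\rho)=\frac1k-\frac2{k^2}v_t^\top Mv_\rho,\quad d_t(\rho)=h\,v_\rho^\top v_t,
$$
and by $\kappa(*)=\frac12$ and $\bar\nu(*)=\nu_t(*)=d_t(*)=0$. Each $\nu_t$ is a probability vector that is positive on drivers. Put
$$K_t=\kappa\nu_t^\top+\operatorname{diag}d_t,\qquad b_t=K_t\mathbf 1=\kappa+d_t.$$
Since $\sum_\rho v_\rho=0$, $\sum_\rho v_\rho v_\rho^\top=\frac k2I$ and $v_s^\top Mv_s=1$,
$$
\boxed{\nu_s\cdot(d_s-d_t)=-\frac hk\,g_{st}.}\tag{3}
$$

To store all the matrices $K_t$ in small weights, we use a classical bounded Riesz product:
$$
w(\omega)=\sqrt k\,\operatorname{Im}\prod_t\Big(1+\frac{i\omega_t}{\sqrt k}\Big)+\frac1k\sum_t\omega_{t-1}\omega_t\omega_{t+1},
\qquad |w|\le\sqrt{ek}+1 .
$$
Define the matrix-valued function
$$W(\omega)=w(\omega)\,\kappa\bar\nu^\top+\sum_t\omega_t\,(K_t-\kappa\bar\nu^\top)=\sum_S\widehat W(S)\chi_S(\omega).$$
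Expanding the product shows that:

- $\widehat W(S)=0$ if $|S|$ is even or $S$ consists of three consecutive indices;
- $\widehat W(\{t\})=K_t$;
- every other $\widehat W(S)$ is $\kappa\bar\nu^\top$ times a scalar of modulus at most $1/k$.

Finally, take $0\le\zeta\le k^{-2}$ and $p\in\mathbb R^q$ with $\|p\|_\infty\le k^{-3}$, and set
$$
\pi_p(\omega)=1+\sum_{j=1}^qp_j\sum_t\omega_t\omega_{t+j},
$$
$$
A(\rho,\omega;\rho',\omega')=\tfrac1{10}\pi_p(\omega')+W(\omega\circ\omega')_{\rho\rho'}-\zeta\sum_t\omega_{t+1}\omega'_{t-1}.\tag{4}
$$
Every entry of $A$ is $\frac1{10}+O(k^{-1/2})$, with an absolute constant, and all row sums are equal. Fix $k$ so large that $A/\max A$ has entries in $[1-\delta,1]$ for all these parameters. After a constant change of time, (1) becomes
$$
\dot\theta(\rho,\omega)=\sum_{\rho'}\mathbb E_{\omega'}\big[A\sin(\theta'-\theta)\big],\qquad\theta'=\theta(\rho',\omega').\tag{5}
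$$
This flow commutes with the shift
$$(\mathcal S\theta)(\rho,\omega)=\theta\big(\rho-1,(\omega_{t+1})_t\big),$$
where the role $*$ is left fixed.

### 3.2 Exact cancellation of the mean field

Let
$$\mathcal A=\{\theta:\ \theta(\rho,-\omega)=\theta(\rho,\omega)+\pi\}.$$
The order parameter vanishes on $\mathcal A$.

**Lemma 3.2 (Parity splitting).** *The torus $\mathcal A$ is invariant, and the flow on it does not depend on $p$. Along a trajectory in $\mathcal A$, the variational equation preserves parity in $\omega$. Even functions are the tangent vectors of $\mathcal A$. Odd functions satisfy*
$$
\dot\xi(\rho,\omega)=\frac1{10}\sum_{\rho'}\mathbb E_{\omega'}\big[\pi_p(\omega')\cos(\theta'-\theta)\,\xi(\rho',\omega')\big]-b\,\xi(\rho,\omega),\tag{6}
$$
*where $b=\sum_{\rho'}\mathbb E_{\omega'}[A\cos(\theta'-\theta)]$ does not depend on $p$.*

*Proof.* The first term of (4) is even in each of $\omega,\omega'$, and the other two are odd in each. Hence $\theta(\rho,\omega)\mapsto\theta(\rho,-\omega)+\pi$ is a symmetry, and $\mathcal A$ is its fixed set. On $\mathcal A$, the sine and cosine of $\theta'-\theta$ are odd in each variable. The first term of (4) therefore contributes neither to (5) nor to $b$, and $b$ is even.

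The variational equation is $\dot\xi=\sum_{\rho'}\mathbb E[A\cos(\theta'-\theta)\xi']-b\xi$. For odd $\xi$, only the first term of (4) survives the average. For even $\xi$, only the other two survive. ∎

## 4 Directed Barrier Selection of a Two-Cluster Cycle

In this section we work in $\mathcal A$ modulo rotation. For $t\in\mathbb Z_k$ and $\alpha\in\mathbb R^{\mathcal R}$, consider the states
$$
e^{i\theta(\rho,\omega)}=\omega_t\cos\alpha_\rho+i\,\omega_{t+1}\sin\alpha_\rho.\tag{7}
$$
The value $\alpha=0$ gives the two-cluster state $X_t:\ e^{i\theta}=\omega_t$, and $\alpha=\frac\pi2\mathbf 1$ gives $X_{t+1}$. Both are equilibria for all weights. Put $u_t=\cos\alpha$, $u_{t+1}=\sin\alpha$ and $u_s=0$ otherwise. Then
$$
\cos(\theta'-\theta)=\sum_su_s(\rho)u_s(\rho')\,\omega_s\omega'_s.\tag{8}
$$

**Lemma 4.1 (Exact two-pattern quotient).** *For $\zeta=0$, the states (7) form an invariant set, on which*
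$$
\dot\alpha=\cos\alpha\circ K_{t+1}\sin\alpha-\sin\alpha\circ K_t\cos\alpha.\tag{9}
$$
*On this set $b=\sum_su_s\circ K_su_s$ does not depend on $\omega$. For $|S|$ even, a variation $y(\rho)\chi_S(\omega)$ keeps its form and obeys*
$$
\dot y=\Big(\sum_s\operatorname{diag}(u_s)\,\widehat W(S\triangle\{s\})\operatorname{diag}(u_s)-\operatorname{diag}b\Big)y.\tag{10}
$$

*Proof.* We have $\mathbb E_{\omega'}[W(\omega\circ\omega')\chi_S(\omega')]=\widehat W(S)\chi_S(\omega)$. The complex field at (7) is therefore $\omega_tK_t\cos\alpha+i\omega_{t+1}K_{t+1}\sin\alpha$. Multiplying by $e^{-i\theta}$ and taking imaginary parts gives $\omega_t\omega_{t+1}$ times the right side of (9). Since (7) reads $e^{i\theta}=\omega_te^{i\omega_t\omega_{t+1}\alpha_\rho}$, this proves (9). The same convolution identity and (8) give the other two formulas. ∎

**Proposition 4.2 (A unique successor).** *Let $\zeta=0$ and let $h$ be sufficiently small. Each $X_t$ has exactly one unstable eigenvalue $\gamma$, and all its other eigenvalues have real part less than $-\gamma$. One branch $\Gamma_t$ of its unstable manifold consists of states (7) with $0<\alpha<\frac\pi2\mathbf 1$ and converges to $X_{t+1}$.*

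*Proof.* At $X_t$, the matrix in (10) is $\widehat W(S\triangle\{t\})-\operatorname{diag}b_t$.

For a probability vector $\nu$ on the drivers, the matrix $\kappa\nu^\top-\operatorname{diag}\kappa$ has a simple eigenvalue $0$, with right eigenvector $\mathbf 1$ and left eigenvector $\nu$. Its other eigenvalues are $-1$ and $-\frac12$. For $S=\varnothing$ we obtain this matrix with $\nu=\nu_t$. Its zero mode is the common rotation, which has been factored out.

For $S=\{s,t\}$, the matrix is
$$\kappa\nu_s^\top-\operatorname{diag}\kappa+\operatorname{diag}(d_s-d_t).$$
By (3), its eigenvalue near zero is $-hg_{st}/k+O(h^2)$. For every other even $S$ we have $|S\triangle\{t\}|\ge3$, and Gershgorin's theorem bounds the real parts by $-\frac14$. The spectral assertion now follows from (2), with $\gamma=hg/k+O(h^2)$.

At $h=0$, equation (9) has the circle of equilibria $\alpha=a\mathbf 1$. Its Jacobian there is
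$$\kappa\nu(a)^\top-\operatorname{diag}\kappa,\qquad \nu(a)=\nu_{t+1}\cos^2a+\nu_t\sin^2a,$$
so the circle is normally attracting. By Fenichel's theorem [17], such a circle persists as an attracting invariant circle. To first order, the flow on it is the projection of the perturbation along the stable directions. By (3), this flow is
$$
\dot a=\frac hk\sin a\cos a\,\big(g\cos^2a+g_{t,t+1}\sin^2a\big)+O(h^2),
$$
with the error measured in $C^1$. The leading term has simple zeros at the multiples of $\pi/2$ and is positive on $(0,\pi/2)$. The exact equilibria $0$ and $\frac\pi2\mathbf 1$ lie on the invariant circle, so an orbit joins them.

This orbit leaves $0$ in a direction close to $\mathbf 1$. It stays in the open cube, because there $\dot\alpha_\rho\ge-C\alpha_\rho$ and $\dot\alpha_\rho\le C(\frac\pi2-\alpha_\rho)$. ∎

Fix such an $h$, and parametrize the connections so that $\Gamma_{t+1}(\tau)=\mathcal S\Gamma_t(\tau)$. From now on, constants may depend on $k,\varepsilon,h$, but not on $\zeta$ or $p$.

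We use the following theorem of Shilnikov [18, §13.4]. Suppose a smooth vector field has a homoclinic loop to an equilibrium with one unstable eigenvalue $\gamma$ and all other real parts less than $-\gamma$. Suppose that after a small perturbation the separatrix returns on the side of the stable manifold from which it left. Then there is a periodic orbit that goes once around the loop and has all nontrivial multipliers in the open unit disc. It converges to the loop as the perturbation tends to zero.

**Proposition 4.3 (A periodic orbit with long two-cluster phases).** *For small $\zeta>0$, there are a time $T=T(\zeta)$ and a solution $\theta_\zeta$ with $\theta_\zeta(\tau+T)=\mathcal S\theta_\zeta(\tau)$ whose orbit is exponentially stable within $\mathcal A$ modulo rotation. As $\zeta\downarrow0$, we have $T\to\infty$ and, locally uniformly in $\tau$,*
$$\theta_\zeta(\tau)\to\Gamma_{-1}(\tau),\qquad\theta_\zeta(T-\tau)\to\Gamma_0(-\tau).$$
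*Moreover, for some $c>0$ and all $\tau\in[0,T]$,*
$$
\operatorname{dist}(\theta_\zeta(\tau),X_0)\le C\big(e^{-c\tau}+e^{-c(T-\tau)}\big),\qquad\zeta\le Ce^{-cT}.\tag{11}
$$

*Proof.* The group generated by $\mathcal S$ acts freely near the heteroclinic cycle. In the quotient, the cycle is a homoclinic loop satisfying Shilnikov's spectral condition. It remains to determine how the loop splits.

The separatrix $\Gamma_0$ leaves $X_0$ in a direction $y\,\omega_0\omega_1$ with $y>0$. Along $\Gamma_{-1}$, since $\widehat W(\{-1,0,1\})=0$, the matrix (10) for $S=\{0,1\}$ is
$$B(\tau)=\operatorname{diag}(\sin\alpha)K_1\operatorname{diag}(\sin\alpha)-\operatorname{diag}b.$$
Its off-diagonal entries are nonnegative, and the driver equations do not involve the carrier.

The adjoint solution normal to the stable manifold of $X_0$ is therefore $\psi(\tau)\omega_0\omega_1$, where $\dot\psi=-B^\top\psi$, $\psi(*)=0$, and $e^{\gamma\tau}\psi(\tau)$ tends to the left unstable eigenvector. That eigenvector is positive on drivers by the Perron–Frobenius theorem. The backward adjoint flow preserves positivity, so $\psi$ is positive on drivers at all times.

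Along $\Gamma_{-1}$, the derivative of (5) with respect to $\zeta$ is
$$
\omega_0\omega_1\,(\mathbf 1\cdot\cos\alpha)\sin\alpha_\rho-\omega_{-1}\omega_2\,(\mathbf 1\cdot\sin\alpha)\cos\alpha_\rho .
$$
The derivative of the signed splitting distance is the Melnikov integral [19] of this function against the adjoint solution:
$$
\int_{-\infty}^{\infty}(\mathbf 1\cdot\cos\alpha)(\psi\cdot\sin\alpha)\,d\tau>0 .
$$
Thus for small $\zeta>0$ the separatrix returns on the side of $\Gamma_0$, at a distance comparable to $\zeta$. Shilnikov's theorem gives the orbit and its limits.

The first bound in (11) is the standard estimate for a passage near a hyperbolic equilibrium [18, 19]. Such a passage also begins within $O(e^{-cT})$ of the stable manifold and ends within $O(e^{-cT})$ of the unstable separatrix. Its two ends coincide in the quotient. Hence the splitting distance, and therefore $\zeta$, is $O(e^{-cT})$. ∎

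## 5 Certified Correction of the Transverse Modes

The orbit $\theta_\zeta$ does not depend on $p$. We now choose $p$ to stabilize the odd variations. Let $\Phi$ be the propagator of (6) along $\theta_\zeta$ over $[0,T]$. The odd monodromy over the period $kT$ is $(\mathcal S^{-1}\Phi)^k$.

### 5.1 One expanding mode and a decaying remainder

At $X_0$ with $\zeta=0$, the generator $D_p$ of (6) acts on $\xi=\omega_0\eta$ by
$$
\eta\longmapsto\frac1{10}\sum_{\rho'}\mathbb E[\pi_p\,\eta(\rho',\cdot)]-b_0\,\eta .
$$
It is self-adjoint for the weight $\pi_p$. On functions with zero $\pi_p$-mean in each role, it is multiplication by $-b_0\le-\frac12$. On functions of the role alone, it is the matrix
$$G=\tfrac1{10}\mathbf 1\mathbf 1^\top-\operatorname{diag}b_0.$$
Let $\lambda$ be the Perron eigenvalue of $G$, with eigenvector $\varphi>0$. The other eigenvalues of $G$ are at most $-\frac12$, by rank-one interlacing. Thus the spectrum of $D_p$ does not depend on $p$. It consists of numbers at most $-\frac12$ and the simple eigenvalue $\lambda$, which for large $k$ satisfies
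$$
0<\lambda\le\frac{k+1}{10}<\frac q2.\tag{12}
$$

We compare $\Phi$ with propagators along the exact connections. For $\zeta=0$, let $\Phi_R^{\rm in}$ be the propagator of (6) along $\Gamma_{-1}$ over $[0,R]$, and let $\Phi_R^{\rm out}$ be the propagator along $\Gamma_0$ over $[-R,0]$. Put
$$\Phi_T^0=\Phi^{\rm out}_{T/2}\Phi^{\rm in}_{T/2}.$$

Along these paths, (6) preserves the functions $\xi=\sum_tx_t(\rho)\omega_t$. By (8), it reads
$$
\dot x_t=-b\circ x_t+\frac1{10}\,u_t\;u_t\cdot\Big(x_t+\sum_{j=1}^qp_j(x_{t-j}+x_{t+j})\Big).\tag{13}
$$
On the incoming path only $u_{-1}$ and $u_0$ are nonzero. On the outgoing path only $u_0$ and $u_1$ are nonzero. In each case both vectors are strictly positive.

We use one growth estimate repeatedly. Put $G(\tau)=\frac1{10}u_0u_0^\top-\operatorname{diag}b$. The integral of $\|G(\tau)-G\|$ along these paths is bounded independently of their length. If $y\ge0$ and $\dot y\ge G(\tau)y$, then
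$$\tfrac d{d\tau}\,\varphi\cdot y\ge\big(\lambda-C\|G(\tau)-G\|\big)\,\varphi\cdot y.$$
Hence
$$
\varphi\cdot y(\tau_2)\ge c\,e^{\lambda(\tau_2-\tau_1)}\,\varphi\cdot y(\tau_1)\qquad(\tau_1\le\tau_2).\tag{14}
$$

Write $\langle\xi,\eta\rangle=\sum_\rho\mathbb E\,\xi\eta$, and let $\sigma$ be the function $\omega_0$. Define a scalar $\Lambda$, a vector $r$, a functional $\ell$ and a matrix $Q$ by
$$
\Lambda=\langle\sigma,\Phi\sigma\rangle,\qquad r=\frac{\Phi\sigma}\Lambda,\qquad\ell(\xi)=\frac{\langle\sigma,\Phi\xi\rangle}\Lambda,\qquad
\boxed{\Phi=\Lambda\,r\ell+e^{-T/2}Q.}\tag{15}
$$

**Lemma 5.1 (Uniform factorization).** *On some closed cube around $p=0$, as $\zeta\downarrow0$, the quantity $e^{-\lambda T}\Lambda$ converges uniformly to a positive limit, and $r,\ell,Q$ converge uniformly to continuous limits $r_\infty,\ell_\infty,Q_\infty$. Replacing $\Phi$ by $\Phi_T^0$ and letting $T\to\infty$ gives the same limits. Moreover,*
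$$
r_\infty=\lim_{R\to\infty}\frac{\Phi_R^{\rm out}\sigma}{\langle\sigma,\Phi_R^{\rm out}\sigma\rangle},\qquad
\ell_\infty(\xi)=\lim_{R\to\infty}\frac{\langle\sigma,\Phi_R^{\rm in}\xi\rangle}{\langle\sigma,\Phi_R^{\rm in}\sigma\rangle},\tag{16}
$$
*and both denominators are asymptotic to positive multiples of $e^{\lambda R}$.*

*Proof.* Apply Lemma A.1 with $D=D_p-\lambda I$. The matrices $e^{-\lambda R}\Phi_R^{\rm in}$ and $e^{-\lambda R}\Phi_R^{\rm out}$ converge to matrices $Z^{\rm in}$ and $Z^{\rm out}$ of rank at most one. By Proposition 4.3, the lemma also applies to $\Phi$; the second bound in (11) absorbs the explicit dependence of $b$ on $\zeta$. Thus $e^{-\lambda T}\Phi$ and $e^{-\lambda T}\Phi_T^0$ have the same limit $Z=Z^{\rm out}Z^{\rm in}$. All these limits are uniform in $p$, hence continuous in $p$.

At $p=0$, (13) and (14) show that $\langle\sigma,Z\sigma\rangle$, $\langle\sigma,Z^{\rm in}\sigma\rangle$ and $\langle\sigma,Z^{\rm out}\sigma\rangle$ are positive. They remain positive on a small cube. This proves the assertions about $\Lambda,r,\ell$. Formula (16) follows because $Z$ has the range of $Z^{\rm out}$ and the kernel of $Z^{\rm in}$.

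For the remainder, (15) gives
$$
\langle\eta,Q\xi\rangle=\frac{e^{-(\lambda-1/2)T}\big(\langle\sigma,\Phi\sigma\rangle\langle\eta,\Phi\xi\rangle-\langle\sigma,\Phi\xi\rangle\langle\eta,\Phi\sigma\rangle\big)}{e^{-\lambda T}\Lambda}.
$$
The bracket is a matrix coefficient of the second exterior power of $\Phi$. The generator induced by $D_p$ on that power is self-adjoint, and its spectrum is independent of $p$ and bounded above by $\lambda-\frac12$. A second application of Lemma A.1 proves convergence, with the same limit for $\Phi$ and $\Phi^0_T$. ∎

### 5.2 Cancelling the return of the expanding mode

For $j\ge1$, put
$$
f_j(p)=\ell\big((\mathcal S^{-1}Q)^{j-1}\mathcal S^{-1}r\big),
$$
and let $f_j^\infty$ be its limit as $\zeta\downarrow0$. This number measures how much of the mode amplified at one cluster state enters the mode amplified $j$ states later.

**Lemma 5.2 (Triangular sign control).** *Let $1\le j\le q$, and let $p$ lie in the cube of Lemma 5.1. If $p_1=\dots=p_{j-1}=0$ and $p_j\ne0$, then $f_j^\infty(p)/p_j>0$.*

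*Proof.* *Leaving the first cluster state.* Start (13) from $\sigma$ at time $-R$ on $\Gamma_0$. The solution has the form $y\omega_0+p_1z\omega_1$, where
$$
\dot y=-b\circ y+\tfrac1{10}u_0\,u_0\cdot(y+p_1^2z),\qquad
\dot z=-b\circ z+\tfrac1{10}u_1\,u_1\cdot(z+y).
$$
This system has nonnegative off-diagonal coefficients, so $y,z\ge0$ and (14) applies to $y$. On $[-1,0]$, all entries of $u_0$ and $u_1$ are bounded away from zero. Thus $y(0),z(0)\ge ce^{\lambda R}\mathbf 1$. By (16),
$$
r_\infty=y\,\omega_0+p_1z\,\omega_1\quad\text{for some }y,z>0.\tag{17}
$$

*Passing the intermediate states.* Let $1\le i\le j-1$, so that $p_1=0$. Apply $\Phi_T^0$ to $y\omega_{-i}$, where $y\ge0$ and $y(*)>0$.

In (13), the component $-i$ could drive the other active components $-1,0,1$ through $p_{i-1},p_i,p_{i+1}$, respectively. The first coupling occurs only for $i\ge2$ and then vanishes, and the second always vanishes. Component $1$ is active only on the outgoing path, where it could affect only component $0$, through $p_1=0$. Hence only $x_{-i}$ and $x_1=p_{i+1}z$ can be nonzero, and $x_{-i},z\ge0$.

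In particular $x_0\equiv0$, so on this vector the matrix $Q$ formed from $\Phi_T^0$ equals $e^{T/2}\Phi_T^0$. The carrier component satisfies
$$\dot x_{-i}(*)\ge-b(*)\,x_{-i}(*),$$
and $b(*)-\frac12$ has bounded absolute integral. Therefore $x_{-i}(*)\ge ce^{-T/2}$ throughout the last unit of time. On that interval it forces every entry of $z$ to at least $c'e^{-T/2}$. Passing to the limit gives
$$
Q_\infty(y\,\omega_{-i})=y'\omega_{-i}+p_{i+1}z'\omega_1,\qquad y'\ge0,\quad y'(*)>0,\quad z'>0.\tag{18}
$$

*Arriving at the $j$th state.* The map $\mathcal S^{-1}$ lowers each pattern index by one, permutes the drivers and fixes the carrier. By (17), (18) and induction,
$$
(\mathcal S^{-1}Q_\infty)^{j-1}\mathcal S^{-1}r_\infty=y\,\omega_{-j}+p_jz\,\omega_0,\qquad y\ge0,\quad z>0 .
$$
Along $\Gamma_{-1}$, equation (13) preserves this form, and the system for $(y,z)$ has nonnegative off-diagonal coefficients. Indeed, for $j=1$ the coupling from $z$ to $y$ carries the factor $p_1^2$. For $j\ge2$ that coupling is absent, and component $-1$ stays zero. In both cases $\dot z\ge G(\tau)z$. Now (14) and (16) show that $\ell_\infty$ of this vector is a positive multiple of $p_j$. ∎

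**Theorem 5.3 (Transverse contraction).** *For every sufficiently small $\zeta>0$, there is a $p$ for which $\mathcal S^{-1}\Phi$ has spectral radius less than $\frac12$.*

*Proof.* Choose positive half-widths $\epsilon_q,\epsilon_{q-1},\dots,\epsilon_1$ in this order, each small enough relative to those already chosen. By Lemma 5.2, compactness and continuity, we obtain a box $\prod_j[-\epsilon_j,\epsilon_j]$ inside the cube such that
$$\pm f_j^\infty>0\quad\text{on the face }p_j=\pm\epsilon_j,\qquad 1\le j\le q.$$
By uniform convergence, the same inequalities hold for $f_j$ when $\zeta$ is small. The Poincaré–Miranda theorem [20] states that a continuous map on a box with these signs on opposite faces has a zero. Choose $p$ with $f_1(p)=\dots=f_q(p)=0$.

Suppose that $\mathcal S^{-1}\Phi\xi=z\xi$ with $\xi\ne0$ and $|z|\ge\frac12$. Since $Q$ is bounded, $z-e^{-T/2}\mathcal S^{-1}Q$ is invertible for large $T$, and (15) gives
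$$\xi=\Lambda\,\ell(\xi)\,\big(z-e^{-T/2}\mathcal S^{-1}Q\big)^{-1}\mathcal S^{-1}r.$$
In particular $\ell(\xi)\ne0$. Apply $\ell$ and expand the inverse in a Neumann series. The first $q$ terms vanish, so
$$
1=\Lambda\sum_{j>q}z^{-j}e^{-(j-1)T/2}f_j(p)=O\big(e^{(\lambda-q/2)T}\big).
$$
By (12), this is impossible for large $T$. ∎

*Proof of Theorem 3.1, part 1.* Fix $\zeta$ and $p$ as in Theorem 5.3. By Lemma 3.2, the variational equation of $\theta_\zeta$ splits into even and odd parts. Proposition 4.3 puts the nontrivial even multipliers in the open unit disc, and Theorem 5.3 does the same for the odd ones. The orbit lies in $\mathcal A$, so it is incoherent. The weights $A/\max A$ have the required properties. ∎

## 6 Block Replication and Unweighted Digraphs

*Proof of Theorem 3.1, part 2.* Take the network of part 1 with $\delta/2$ in place of $\delta$. Let it have $N$ nodes and weights $a_{ij}$. By (11), we have $\int_0^Tb\,d\tau\ge T/2-C$ at every node. Choose $\zeta$ small enough that this is positive. By shift symmetry, each function
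$$\beta_i=\frac1N\sum_ja_{ij}\cos(\theta_j-\theta_i),$$
which is a positive multiple of $b$, then has positive integral over a period of the cycle.

For each value $a$ occurring as a weight and each large $m$, choose $F_a\subset\mathbb Z_m$ such that, as $m\to\infty$,
$$
\frac{|F_a|}m\to a,\qquad\max_{s\ne0}\Big|\frac1m\sum_{f\in F_a}e^{2\pi i sf/m}\Big|\to0.\tag{19}
$$
Such sets exist by independent sampling, Hoeffding's inequality and a union bound.

Replace node $i$ by the block $\{i\}\times\mathbb Z_m$. Let $(i,x)$ receive a link from $(j,x+f)$ for each $f\in F_{a_{ij}}$. Loops do not affect the flow, so we keep them in the calculation and delete them afterwards. With $n=Nm$, every in-degree and out-degree is at least $(1-\delta)n$ for large $m$.

The states that are constant on blocks form an invariant set. On it, the flow is exactly the $N$-node system with weights $|F_{a_{ij}}|/m$. These weights converge to $a_{ij}$, so the attracting cycle persists. They retain the symmetry $(\omega,\omega')\mapsto(-\omega,-\omega')$. The cycle therefore also persists within $\mathcal A$, and by local uniqueness the two continuations agree. Thus the continued cycle is incoherent.

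The adjacency blocks are circulant, so the variational equation also preserves the vectors with mean zero in every block. By (19), its generator on these vectors is
$$-\operatorname{diag}(\beta_i)\otimes I_m+o(1)$$
in Euclidean operator norm, uniformly over one period. The period stays bounded as $m\to\infty$, and each $\beta_i$ has positive integral. The monodromy on this subspace therefore has norm less than one for large $m$. ∎

**Corollary 6.1 (Attention with a small logit bias).** *For every $\delta>0$ there are $n$, a bias matrix $B$ with $|B_{ij}|\le\delta$, and $\beta_0>0$ such that, for $0\le\beta<\beta_0$, the attention flow on the circle*
$$
\dot\theta_i=\frac{\sum_je^{\beta\cos(\theta_j-\theta_i)+B_{ij}}\sin(\theta_j-\theta_i)}{\sum_je^{\beta\cos(\theta_j-\theta_i)+B_{ij}}}
$$
*fails to synchronize from a nonempty open set of initial states.*

*Proof.* Take weights in $[e^{-\delta},1]$ from Theorem 3.1 and put $B_{ij}=\log a_{ij}$. The row sums are equal, so at $\beta=0$ the flow is (1) up to a constant change of time. The attracting cycle persists for small $\beta$. ∎

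For $B=0$ and $0<\beta\le1$, almost every initial state synchronizes, whatever the value of $n$ [21].

## 7 Verification and Scope

The proof uses no numerical computation. The parameters are fixed in the order $k$, $\varepsilon$, $h$, the box for $p$, $\zeta$, $p$, $m$. The choice of $p$ is not circular, because the orbit and its period do not depend on $p$.

The argument gives no explicit bound on $n$ and no lower bound on the measure of the basin. It does not assert that typical initial states fail to synchronize.

## 8 Discussion

For $\delta<1/8$, the two-way links of the digraphs in Theorem 3.1 form an undirected graph with degree fraction above $3/4$. That graph is globally synchronizing by [5]. Adding at most $2\delta n$ attractive one-way links into each vertex destroys this property.

By Proposition B.1, for $\delta\le10^{-4}$ the same digraphs have no stable phase-locked state other than synchrony. Excluding stable locked states, which is the decisive step for undirected graphs, is therefore insufficient for directed graphs however dense they are. The exact undirected threshold and the corresponding directed question on higher-dimensional spheres are not addressed here.

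## Appendix A. Linear propagation through a long passage

**Lemma A.1 (Matching at the two ends).** *Let $D$ be a matrix with $e^{\tau D}\to\Pi$ as $\tau\to\infty$. Let $\Psi_T$ be the propagator of $\dot x=(D+E_T(\tau))x$ over $[0,T]$, where $E_T$ is piecewise continuous and*
$$\|E_T(\tau)\|\le C\big(e^{-c\tau}+e^{-c(T-\tau)}\big).$$
*Suppose that $E_T(\tau)$ and $E_T(T-\tau)$ converge locally uniformly in $\tau\ge0$ as $T\to\infty$. Then $\Psi_T$ converges. Its limit has rank at most $\operatorname{rank}\Pi$ and depends only on $D$ and the two limiting functions. If the hypotheses hold uniformly in a parameter, so does the convergence.*

*Proof.* The semigroup $e^{\tau D}$ is bounded, and $\int_0^T\|E_T\|$ is bounded. Variation of constants and Gronwall's inequality therefore bound the propagators over all subintervals by one constant. They also show that the propagator over $[R,T-R]$ is $e^{(T-2R)D}+O(e^{-cR})$.

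For fixed $R$, the propagators over $[0,R]$ and $[T-R,T]$ converge to matrices $U_R$ and $V_R$ determined by the limiting coefficients. Hence
$$\limsup_{T\to\infty}\|\Psi_T-V_R\Pi U_R\|=O(e^{-cR}).$$
Letting $R\to\infty$ shows that $\Psi_T$ is Cauchy, with limit $\lim_RV_R\Pi U_R$. Each step is uniform under uniform hypotheses. ∎

## Appendix B. Phase-locked states remain unstable

**Proposition B.1 (No dense locked counterexample).** *Suppose that $0\le a_{ij}\le1$ and that every row has mean at least $1-\delta$, where $\delta\le10^{-4}$. Then every nonsynchronous state of (1) in which all phases have the same velocity has a Jacobian eigenvalue with positive real part.*

*Proof.* Rotate the state so that $\frac1n\sum_je^{i\theta_j}=R\ge0$. The common velocity $\Omega$ satisfies $|\Omega+R\sin\theta_i|\le\delta$. Averaging over $i$ gives $|\Omega|\le\delta$, so $R|\sin\theta_i|\le2\delta$.

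Suppose first that every $\cos\theta_i$ is positive. The largest phase in $(-\pi/2,\pi/2)$ has nonpositive velocity, and the smallest has nonnegative velocity. Both velocities therefore vanish, and each of these two nodes receives positive weight only from nodes with its own phase. The supports of their rows intersect, so the state is synchronous.

Otherwise, let $\Sigma$ be the diagonal matrix with entry $1$ where $\cos\theta_i>0$ and entry $-1$ elsewhere. Put $H_{ij}=\frac1n\cos(\theta_j-\theta_i)$. Since $1-|\cos\theta|\le|\sin\theta|$, the Jacobian is $J_0+E$, where
$$J_0=H-R\Sigma,\qquad\|E\|_{\infty\to\infty}\le4\delta.$$
The matrix $H$ is positive semidefinite, with trace one and rank at most two. Some diagonal entry of $J_0$ exceeds $R$. Hence the largest eigenvalue of $J_0$ is at least $\max(\frac12-R,R)\ge\frac14$.

The restrictions of $\cos\theta$ and $\sin\theta$ to the two sign classes span an invariant subspace of dimension at most four. On its orthogonal complement, $J_0=-R\Sigma$. Thus $\operatorname{spec}J_0\cup\{\pm R\}$ has at most five points in $(0,\frac14)$, and some $x\in(0,\frac14)$ has distance at least $1/48$ from this set.

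For $\operatorname{Re}z=x$, use the identity
$$(z-J_0)^{-1}=(z+R\Sigma)^{-1}\big[I+H(z-J_0)^{-1}\big].$$
With the normalized Euclidean norm, $\|Hv\|_\infty\le\|v\|_2\le\|v\|_\infty$. Since $J_0$ is symmetric,
$$\|(z-J_0)^{-1}\|_{\infty\to\infty}\le48+48^2<\frac1{4\delta}.$$
No eigenvalue of $J_0+sE$, $0\le s\le1$, can therefore cross the line $\operatorname{Re}z=x$. The Jacobian retains an eigenvalue to the right of that line. ∎
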